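\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{argmin}

\title{Derivative-Free Sliding at the Noise Threshold,\\ with Applications to Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $f+g$ over a convex set of radius $D$ in $\R^n$. The term $g$ is convex and $L$-smooth and has a gradient oracle. The term $f$ is convex and $M$-Lipschitz and has a stochastic two-point oracle whose values carry adversarial errors of size $\Delta$. Known methods with the optimal number of oracle calls need $\Delta\lesssim\e^2/(\sqrt nMD)$ to reach accuracy $\e$, whereas lower bounds leave room for $\Delta\approx\e/n$. We give a sliding method that uses $O(\sqrt{LD^2/\e})$ gradients and $O(nM^2D^2/\e^2)$ two-point calls and tolerates $\Delta=\widetilde\Omega(\max\{\e/n,\ \e^2/(\sqrt nMD)\})$. Both counts are optimal up to constants, and the noise level is optimal up to logarithms. We also treat strongly convex problems. For decentralized problems we obtain the same noise level with the optimal number of communication rounds.
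\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{problem}
\min_{x\in X\subseteq\R^n}\Psi_0(x)=f(x)+g(x),
\end{equation}
in which gradients of the smooth term $g$ are available, but the non-smooth term $f$ is seen only through noisy values. One source of such problems is decentralized optimization. There $f$ collects the local losses, $g$ penalizes disagreement between nodes, and a gradient of $g$ costs one communication round.

Beznosikov, Gorbunov and Gasnikov \cite{BGG} introduced this mixed oracle model and adapted Lan's gradient sliding \cite{Lan} to it. In the Euclidean setup, their method {\tt zoSA} reaches expected accuracy $\e$ with $O(\sqrt{LD^2/\e})$ gradients and $O(\sqrt{LD^2/\e}+nM^2D^2/\e^2)$ two-point calls. It requires the adversarial error in each value to be $\Delta=O(\e^2/(nMD))$. For $g=0$, later work raised the admissible error to order $\e^2/(\sqrt nMD)$ at the same oracle cost \cite{Gas22,Dvi22,Kor23,Dorn}.

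Risteski and Li \cite{RL} showed that, up to logarithms, the threshold for polynomially many queries is
\begin{equation}\label{threshold}
\max\Big\{\frac{\e^2}{\sqrt nMD},\ \frac\e n\Big\}.
\end{equation}
The second term dominates for all $\e<MD/\sqrt n$, and the methods known to reach it are expensive. Simulated annealing uses $\widetilde O(n^{4.5})$ values of a deterministic function \cite{Bel}. For stochastic functions, Obozov, Dvinskikh and Gasnikov \cite[Theorem 5(b)]{ODG} recently reached it in the one-point model. Applied to differences of values, their result gives $\widetilde O(n^3M^2D^2/\e^2)$ two-point calls. Neither result concerns a composite objective.

\subsection{Our contributions}

We show that the threshold \eqref{threshold} can be reached, up to logarithms, at no cost in either oracle complexity (Theorem~\ref{thm:main}). To our knowledge this is new even for $g=0$. The table gives orders of magnitude in the Euclidean setup for $\e\le MD/\sqrt n$.

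\begin{center}
\begin{tabular}{lccc}
\hline
& gradients of $g$ & two-point calls & admissible $\Delta$\\ \hline
{\tt zoSA} \cite{BGG} & $\sqrt{LD^2/\e}$ & $\sqrt{LD^2/\e}+nM^2D^2/\e^2$ & $\e^2/(nMD)$\\
\cite{Gas22,Dvi22,Kor23,Dorn} & ($g=0$) & $nM^2D^2/\e^2$ & $\e^2/(\sqrt nMD)$\\
\cite{ODG} & ($g=0$) & $\widetilde O(n^3M^2D^2/\e^2)$ & $\widetilde\Omega(\e/n)$\\
Theorem~\ref{thm:main} & $\sqrt{LD^2/\e}$ & $nM^2D^2/\e^2$ & $\widetilde\Omega(\e/n)$\\ \hline
limits \cite{NY,Duchi,RL} & $\sqrt{LD^2/\e}$ & $nM^2D^2/\e^2$ & $\widetilde O(\e/n)$\\ \hline
\end{tabular}
\end{center}

The number of two-point calls does not depend on $L$. The guarantee holds in expectation and with high probability, under a second moment assumption only. The level $\widetilde\Omega(\e/n)$ is attained on every compact convex set, using only queries inside that set.

The method builds on several earlier ideas. The outer loop is Lan's \cite{Lan}. Sampling from a Gaussian whose covariance is learned from Hessian estimates comes from Lattimore and Gy\"orgy \cite{LG}, as does the log-determinant analysis; see also \cite{BLE,Fok}. Lemma~\ref{lem:curv} is a variant of inequalities in \cite{LG,BJLR}. The lifting of $X$ to a cone, and the update without a step size, come from Blackwell approachability \cite{ABH,GK}.

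What we add is a way to combine these. We learn the metric on the cone and let it determine the sampling covariance. The inner loop can then follow the changing subproblems of the outer loop without the focus regions and restarts of \cite{BLE,Fok,BJLR}. With two-point feedback, the small initial covariance controls the variance, and we show that the bias remains of order $n\Delta$ up to logarithms.

\section{Notation and Definitions}

We write $\|w\|_Q^2=\la Qw,w\ra$, and $\|Q\|$ and $\|Q\|_F$ for the operator and Frobenius norms. The vectors $z,z'$ are independent and standard Gaussian in $\R^n$. The letter $C$ denotes absolute constants that may change between occurrences. The letter $c$ denotes one small absolute constant; no $C$ depends on it. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

Fix a norm $\|\cdot\|$ on $\R^n$ and a constant $C_1$ with $\|x\|_2\le C_1\|x\|$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz from $\|\cdot\|$ to the dual norm. Let $\nu$ be continuously differentiable and $1$-strongly convex on $X$ with respect to $\|\cdot\|$. Its \emph{Bregman divergence} is
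\[
V(x,y)=\nu(y)-\nu(x)-\la\nabla\nu(x),y-x\ra\ge\tfrac12\|x-y\|^2 .
\]
Given a starting point $x_0\in X$, let $D,D_V>0$ satisfy
\[
\|x-x_0\|_2\le D,\qquad 2V(x_0,x)\le D_V^2\qquad\text{for all }x\in X.
\]
One may always take $D=C_1D_V$. In the Euclidean setup one may take $D_V=D$.

\section{Main Result}

\subsection{Convex Case}\label{sec:cvx}

Let $X$ be compact and convex, and let $g$ be convex and $L$-smooth on $X$ with $L>0$. Queries are allowed in a closed convex set $S\supseteq X$, which may be $X$ itself. Let $\Pi$ be the Euclidean projection onto $S$. We assume that $f(x)=\EE f(x,\xi)$ is convex on $S$ and that, for some $M>0$,
\[
|f(x,\xi)-f(y,\xi)|\le M(\xi)\|x-y\|_2\quad(x,y\in S),\qquad \EE M(\xi)^2\le M^2 .
\]
A \emph{two-point call} at $y,y'\in S$ draws a fresh $\xi$ and returns
\[
\tilde f(y)=f(y,\xi)+\Delta_1,\qquad \tilde f(y')=f(y',\xi)+\Delta_2,\qquad |\Delta_1|,|\Delta_2|\le\Delta .
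\]
The errors $\Delta_1,\Delta_2$ may depend on the past, on the query and on $\xi$. These assumptions are implied by those of \cite{BGG}.

Gaussian samples can leave $S$. The first lemma provides a convex extension of $f$ that can be evaluated almost exactly from inside $S$.

\begin{lemma}\label{lem:ext}
For $G\ge M$, the function $h(y)=\inf_{x\in S}\{f(x)+G\|y-x\|_2\}$ is convex and $G$-Lipschitz on $\R^n$, equals $f$ on $S$, and satisfies
\[
0\le f(\Pi y)+G\dist(y,S)-h(y)\le\frac{M^2}G\dist(y,S).
\]
\end{lemma}

The second lemma replaces the usual smoothing error by the trace of a Hessian. It also gains a negative curvature term.

\begin{lemma}\label{lem:curv}
Let $\varphi:\R^n\to\R$ be convex and $\Lambda$-Lipschitz. Put $F(y)=\EE\varphi(y+z)$ and $H=\nabla^2F(0)$. If $\ell\ge1$, $0<\lambda\le1$ and $\lambda\|y\|_2\le1/(3\sqrt\ell)$, then
\[
\varphi(0)-\varphi(y)\le-\la\nabla F(0),y\ra-\frac\lambda4\la Hy,y\ra+2\tr H+\Lambda e^{-\ell}(n+\|y\|_2).
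\]
\end{lemma}

\paragraph{Parameters.}
In the algorithm and its analysis we assume $x_0=0$ and $D=1$. This is achieved by the substitution $x\mapsto(x-x_0)/D$, applied also to $\|\cdot\|$ and $\nu$. It preserves $L$ and $D_V$ and turns $M$ into $MD$. Theorems and corollaries are stated in the original coordinates.

For an accuracy $\e>0$ and a failure probability $\alpha\in(0,1]$, put
\[
\delta=c\e,\qquad d=n+2+\ln\frac1\alpha,\qquad N=\Big\lceil2\sqrt{LD_V^2/\e}\Big\rceil .
\]
Let $T_1$ be the least positive integer such that $J=T_1N(N+1)/2$ is at least $d(1+\sqrt nM^2/\delta^2)^2$. Split $\{1,\dots,J\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_N$ of lengths $T_k=kT_1$. Put
\[
\ell=\ln\frac J\alpha,\qquad G=\delta\sqrt{J/d},\qquad B=\frac{G^2}\delta,\qquad q=\frac{M^2}{G^2}.
\]
Since $G\ge\delta+\sqrt nM^2/\delta$, we have
\begin{equation}\label{params}
2M\le G\le B,\qquad \frac{\sqrt nM^2}G\le\delta,\qquad J\delta=dB,\qquad qJ=\frac{dM^2}{\delta^2},\qquad \ell\ge1 .
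\end{equation}
In the original coordinates, $\ell=O\big(\ln(n+1+\frac{MD}\e+\frac{LD_V^2}\e+\frac1\alpha)\big)$. The method has two modes:
\[
\text{(a)}\quad \kappa=\frac c{dB\ell^{3/2}},\quad r=\frac c{n\ell^{5/2}};\qquad\qquad
\text{(b)}\quad \kappa=0,\quad r=\frac{c\e}{M\sqrt{n+\ell}} .
\]
Mode (a) is the new one. Mode (b) covers the first term of \eqref{threshold}. We use it only when $\e\le M$ and $S$ contains the Euclidean $(\e/M)$-neighborhood of $X$; such a neighborhood is also assumed in \cite{BGG}.

For $x\in\R^n$ write $\hat x=(x,1)\in\R^{n+1}$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1. Conic Zeroth-Order Sliding ({\tt czoSA})}
\smallskip\hrule\smallskip
\noindent Set $\overline x_0=u_0=x_0$, $V_0=V(x_0,\cdot)$, $w_0=0\in\R^{n+1}$ and $Q_0=I_{n+1}$. For $k=1,\dots,N$, with $\gamma_k=2/(k+1)$ and $\beta_k=2L/k$:
\begin{enumerate}
\item Set $\underline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_kx_{k-1}$.
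\item For each $t\in\mathcal I_k$ in turn, set $\phi_t(u)=\la\nabla g(\underline x_k),u\ra+\beta_kV_{k-1}(u)$ and run ${\tt CS}(t,\phi_t)$.
\item Set $x_k=\frac1{T_k}\sum_{t\in\mathcal I_k}u_t$, $\ V_k=\frac1{T_k}\sum_{t\in\mathcal I_k}V(u_t,\cdot)$, $\ \overline x_k=(1-\gamma_k)\overline x_{k-1}+\gamma_kx_k$.
\end{enumerate}
Output $\overline x_N$.

\medskip\noindent\textbf{Procedure ${\tt CS}(t,\phi_t)$ (conic step).}
\begin{enumerate}
\item Set $E_t=[\,I_n,\ -u_{t-1}\,]\in\R^{n\times(n+1)}$, $\ \Sigma_t=E_tQ_{t-1}^{-1}E_t^\top$, $\ U_t=\Sigma_t^{-1/2}E_t$.
\item Draw independent $z_t,z_t'\sim\mathcal N(0,I_n)$ and $b_t\sim\mathrm{Bernoulli}(q)$. Put $y_t=u_{t-1}+r\Sigma_t^{1/2}z_t$, $y_t'=u_{t-1}+r\Sigma_t^{1/2}z_t'$ and
\[
\widehat Y_t=\frac{b_t}{qr}\big(\tilde f(\Pi y_t)-\tilde f(\Pi y_t')\big)+\frac Gr\big(\dist(y_t,S)-\dist(y_t',S)\big).
\]
The oracle is called only if $b_t=1$.
\item Put $\omega_t=1+\|z_t\|_2^2/n$. Set $Y_t=\widehat Y_t$ if $|\widehat Y_t|\omega_t\le B$ and $Q_{t-1}\succeq\frac14I_{n+1}$. Otherwise set $Y_t=0$.
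\item Set $Q_t=Q_{t-1}+\kappa Y_tU_t^\top(z_tz_t^\top-I_n)U_t$ and $\pi_t=Q_{t-1}w_{t-1}-Y_tU_t^\top z_t$.
\item For $\theta\ge0$ let
\[
u(\theta)=\argmin_{u\in X}\Big\{\phi_t(u)-\la\pi_t,\hat u\ra+\frac\theta2\|\hat u\|_{Q_t}^2\Big\}.
\]
Let $\theta_t$ be the least $\theta\ge0$ with $\theta\|\hat u(\theta)\|_{Q_t}^2\ge\la\pi_t,\hat u(\theta)\ra$. Set $u_t=u(\theta_t)$ and $w_t=\theta_t\hat u_t$.
\end{enumerate}
\hrule\medskip

The state $(u_t,w_t,Q_t)$ is kept from one outer iteration to the next. The coins $b_t$ allow many inner steps per oracle call. For this reason neither $N$ nor the large penalty $G$ enters the number of calls.

The two loops are linked by the quantity
\[
\Reg(x)=\sum_{t=1}^J\big[f(u_t)-f(x)+\la\nabla\phi_t(u_t),u_t-x\ra\big].
\]

\begin{lemma}[outer loop]\label{lem:outer}
Whatever points $u_t\in X$ the inner loop produces, for all $x\in X$,
\[
\Psi_0(\overline x_N)-\Psi_0(x)\le\frac{2LD_V^2}{N(N+1)}+\frac{\Reg(x)}J .
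\]
\end{lemma}

\begin{lemma}[inner loop]\label{lem:inner}
Let $\Delta\le r\min\{\delta,M\}$. Let $\phi_t$ be any strongly convex, continuously differentiable functions on $X$, each determined before step $t$. In either mode, for every fixed $x\in X$,
\[
\EE\Reg(x)\le CJ\delta,\qquad \PP\{\Reg(x)>CJ\delta\}\le\alpha .
\]
\end{lemma}

These two lemmas give the main result. Let $x^*$ solve \eqref{problem}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that Algorithm 1 is run in mode {\rm(a)} and
\[
\Delta\le\frac{c^2\min\{\e,MD\}}{n\,\ell^{5/2}},
\]
or that it is run in mode {\rm(b)}, $\e\le MD$, $S$ contains the $(\e/M)$-neighborhood of $X$, and
\[
\Delta\le\frac{c^2\e^2}{MD\sqrt{n+\ell}} .
\]
Then
\[
\EE\Psi_0(\overline x_N)-\Psi_0(x^*)\le\e,\qquad \PP\{\Psi_0(\overline x_N)-\Psi_0(x^*)>\e\}\le\alpha .
\]
The algorithm computes $\lceil2\sqrt{LD_V^2/\e}\rceil$ gradients of $g$. Its number of two-point calls is binomial with mean
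\[
\Big(n+2+\ln\frac1\alpha\Big)\frac{M^2D^2}{c^2\e^2}.
\]
\end{theorem}

For a deterministic budget, draw the coins $b_t$ in advance, conditioned on $\sum_tb_t\le2qJ$. This event has probability at least $1/2$, so the conditioning at most doubles the expected error and the failure probability. Taking $\alpha=1$ and the better of the two modes gives the following.

\begin{corollary}\label{cor:main}
In the Euclidean setup, let $\e\le MD$ and let $S$ contain the $(\e/M)$-neighborhood of $X$. Expected accuracy $\e$ is reached with $O(1+\sqrt{LD^2/\e})$ gradients and $O(nM^2D^2/\e^2)$ two-point calls, for all $\Delta$ up to
\[
\widetilde\Omega\Big(\max\Big\{\frac\e n,\ \frac{\e^2}{\sqrt nMD}\Big\}\Big).
\]
\end{corollary}

We compare this with the known limits on a Euclidean ball of radius $D$. The gradient count is needed already for $f=0$, in sufficiently large dimension \cite{NY}. For $g=0$, the worst-case expected error after $T$ two-point calls is at least of order $MD\min\{1,\sqrt{n/T}\}$, even when $\Delta=0$ \cite{Duchi}. For the noise, \cite[Corollary W.5]{Dorn} gives an explicit form of the bound of \cite{RL}. Let $\ell_T=\log(8(2T+1))$, $n\ge8\ell_T$ and $\e\le MD/8$. If
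\[
\Delta\ge\frac{8\e\ell_T}n+\frac{16\sqrt2\,\e^2\sqrt{\ell_T}}{MD\sqrt n},
\]
then every randomized method with $T$ two-point calls has expected error at least $3\e/2$ on some instance with $g=0$. So the noise level in Corollary~\ref{cor:main} is optimal up to logarithms.

For a general norm, $D\le C_1D_V$ can be assumed. Hence for $\alpha=1$ both counts in Theorem~\ref{thm:main} are at most, in order of magnitude, those in \cite[Corollary 2]{BGG}.

\subsection{Strongly Convex Case}\label{sec:str}

Assume now that $g(x)\ge g(y)+\la\nabla g(y),x-y\ra+\mu V(x,y)$ on $X$, and that a bound $\rho_0\ge\Psi_0(x_0)-\Psi_0(x^*)$ is known. For $\e<\rho_0$ put
\[
I=\lceil\log_2(\rho_0/\e)\rceil,\qquad \e_i=2^{I-i}\e,\qquad x^{(0)}=x_0 .
\]
In phase $i=1,\dots,I$, run Algorithm 1 in mode (a) from $x^{(i-1)}$ on the set
\[
X_i=\{x\in X:\ V(x^{(i-1)},x)\le\e_{i-1}/\mu\}.
\]
Use accuracy $\e_i$, failure probability $\alpha_i=2^{i-I-1}\alpha$, $D_V=2\sqrt{\e_i/\mu}$ and $D=C_1D_V$. Call the output $x^{(i)}$, and let $\ell_i$ be the value of $\ell$ in phase $i$.

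\begin{theorem}\label{thm:str}
There is an absolute constant $c'>0$ such that, if $\e\le C_1^2M^2/\mu$ and $\Delta\le c'\e/(n\ell_I^{5/2})$, then $\Psi_0(x^{(I)})-\Psi_0(x^*)\le\e$ with probability at least $1-\alpha$. The number of gradients and the expected number of two-point calls are, respectively,
\[
\Big\lceil4\sqrt{L/\mu}\Big\rceil\Big\lceil\log_2\frac{\rho_0}\e\Big\rceil\qquad\text{and}\qquad O\Big(\Big(n+\ln\frac1\alpha\Big)\frac{C_1^2M^2}{\mu\e}\Big).
\]
\end{theorem}

Here too the admissible noise is linear in $\e$ up to logarithms. It is quadratic in \cite{BGG}, and of order $\sqrt\mu\,\e^{3/2}/(\sqrt nM)$ in \cite{Kor23}.

\section{Affine Constraints and Decentralized Optimization}

We use the penalty reductions of \cite{BGG}, in the Euclidean setup with $\alpha=1$.

\subsection{Affine Constraints}

Let $f^*=\min\{f(x):x\in X,\ Ax=0\}$. Suppose that a Lagrange multiplier of norm at most $R_y$ exists, so that $f(x)\ge f^*-R_y\|Ax\|_2$ on $X$. Apply Theorem~\ref{thm:main} with $g(x)=R_y^2\|Ax\|_2^2/\e$. This gives $\EE[f(\overline x_N)+g(\overline x_N)]\le f^*+\e$. Since $R_y\|Ax\|_2\le(\e+g(x))/2$, it follows that
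\[
\EE f(\overline x_N)-f^*\le\e,\qquad \EE\|A\overline x_N\|_2^2\le3\e^2/R_y^2 .
\]
The cost is $O(1+\sqrt{\lambda_{\max}(A^\top A)}\,R_yD/\e)$ products with $A^\top A$ and, on average, $O(nM^2D^2/\e^2)$ two-point calls.

\subsection{Decentralized Optimization}

Consider $f^*=\min_{x\in X}f(x)$ with $f=\frac1m\sum_{i=1}^mf_i$. Node $i$ of a connected network has a two-point oracle for $f_i$, satisfying the assumptions of Section~\ref{sec:cvx}. Let $W$ be the Kronecker product of the graph Laplacian with $I_n$. Let $\lambda^+$ be its least positive eigenvalue, and put $\chi=\lambda_{\max}(W)/\lambda^+$.

\begin{corollary}\label{cor:dec}
Let $\e\le MD$. There is a decentralized method with $O(\sqrt\chi MD/\e)$ communication rounds and, on average, $O(nM^2D^2/\e^2)$ two-point calls per node, with the following guarantee. If $\Delta\le c^2\e/(n\ell^{5/2})$, where $\ell=O(\ln(2n\chi MD/\e))$, then the local outputs $\overline x^1,\dots,\overline x^m$ and their mean $\tilde x$ satisfy
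\[
\EE f(\tilde x)-f^*\le\frac{3\e}2,\qquad \EE\,\frac1m\sum_{i=1}^m\|\overline x^i-\tilde x\|_2^2\le\frac{3\e^2}{M^2}.
\]
\end{corollary}

\begin{proof}
Give $X^m$ the inner product $\frac1m\sum_i\la x^i,y^i\ra$ and the corresponding Euclidean setup, so that $D_V=D$. Put $g(\x)=M^2\,\x^\top W\x/(\e m\lambda^+)$. Its gradient in this inner product is $2M^2W\x/(\e\lambda^+)$. It takes one communication round to compute, and $L=2M^2\chi/\e$.

Run the outer loop of Algorithm 1 for $\frac1m\sum_if_i(x^i)+g(\x)$. The function $\phi_t$ has the form $\frac1m\sum_i\phi_t^i(u^i)$, and node $i$ knows $\phi_t^i$. Each node runs its own $n$-dimensional procedure ${\tt CS}$ in mode (a), with $f_i$ and $\phi_t^i$.

Compare with $(x^*,\dots,x^*)$, where $x^*$ minimizes $f$ on $X$. Then $\Reg$ is the average of the $m$ local quantities, and Lemma~\ref{lem:inner} applies to each of them. Lemma~\ref{lem:outer} gives
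\[
\EE\Big[\frac1m\sum_if_i(\overline x^i)+g(\overline\x)\Big]\le f^*+\e .
\]
Put $\rho^2=\frac1m\sum_i\|\overline x^i-\tilde x\|_2^2$. We have $g(\overline\x)\ge M^2\rho^2/\e$ and
\[
\frac1m\sum_if_i(\overline x^i)\ge f(\tilde x)-M\rho\ge f(\tilde x)-\frac\e2-\frac{M^2\rho^2}{2\e}.
\]
Therefore $\EE[f(\tilde x)-f^*]+M^2\EE\rho^2/(2\e)\le3\e/2$, and both terms on the left are nonnegative.
\end{proof}

The number of rounds has the order of the lower bound in \cite{Sca}. The noise level and the number of calls per node depend on the network only through $\ln\chi$ in the former, and not at all in the latter.

\section{Discussion}

For Euclidean problems with a mixed oracle, robustness to adversarial errors does not have to be traded against either oracle complexity. Several questions remain.

First, a logarithmic gap separates our noise level from the lower bound. Second, we count only oracle calls. The number $J$ of inner steps is polynomial in the parameters but large, and we assume that the auxiliary problems are solved exactly. Third, on the simplex, sharper variance estimates give counts that are logarithmic in $n$ at smaller noise levels \cite{Sha,Gas22}. Our bound does not recover those counts. Finally, we do not settle the conjecture in \cite{BGG} that the number of calls per node is optimal.

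\begin{thebibliography}{99}
\bibitem{ABH} J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{Bel} A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
\bibitem{BGG} A. Beznosikov, E. Gorbunov, A. Gasnikov. Derivative-free method for composite optimization with applications to decentralized distributed optimization. arXiv:1911.10645, 2019.
\bibitem{BLE} S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{Dorn} Y. Dorn, O. Osmanov, T. Loginov, N. Tupitsa, D. Dvinskikh, A. Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202, 2026.
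\bibitem{Duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61, 2015.
\bibitem{Dvi22} D. Dvinskikh, V. Tominin, Y. Tominin, A. Gasnikov. Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114, 2022.
\bibitem{Fok} H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
\bibitem{Gas22} A. Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. ICML, 2022.
\bibitem{GK} J. Grand-Cl\'ement, C. Kroer. Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. arXiv:2105.13203, 2021.
\bibitem{Kor23} N. Kornilov et al. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. NeurIPS, 2023.
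\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. Math. Program. 159, 2016.
\bibitem{LG} T. Lattimore, A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371, 2023.
\bibitem{NY} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{ODG} M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
\bibitem{RL} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
\bibitem{Sha} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR 18, 2017.
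\end{thebibliography}

\appendix

\section{Basic Facts}

We write $\EE_{t-1}$ for the expectation given everything that precedes the random draws of step $t$. An object is \emph{predictable} if it is determined by that information.

\paragraph{Gaussian identities and concentration.}
Let $\varphi$ be $\Lambda$-Lipschitz and $F(y)=\EE\varphi(y+z)$. Then
\[
\nabla F(y)=\EE[\varphi(y+z)z],\qquad \nabla^2F(y)=\EE[\varphi(y+z)(zz^\top-I_n)]=\EE[z\nabla\varphi(y+z)^\top].
\]
Moreover, $\PP\{\varphi(z)-\EE\varphi(z)>a\}\le e^{-a^2/(2\Lambda^2)}$ for $a\ge0$. Hence $\EE(\varphi(z)-\varphi(z'))^4\le C\Lambda^4$.

\paragraph{Ville's inequality.}
If $(\eta_t)$ is adapted and $\EE_{t-1}e^{\eta_t}\le1$ for all $t$, then $\PP\{\max_t\sum_{i\le t}\eta_i>s\}\le e^{-s}$.

\paragraph{Summation by parts.}
If $0\le a_1\le\dots\le a_t$, then
\begin{equation}\label{abel}
\Big|\sum_{i\le t}a_i\zeta_i\Big|\le2a_t\max_{j\le t}\Big|\sum_{i\le j}\zeta_i\Big| .
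\end{equation}

\paragraph{Nets and logarithms.}
The unit sphere of $\R^{n+1}$ has a $\tau$-net of size at most $(1+2/\tau)^{n+1}$. For $|a|\le1/2$ we have $\ln(1+a)\ge a-a^2$.

\section{Auxiliary Results}

Throughout this section the assumptions of Lemma~\ref{lem:inner} hold.

\begin{lemma}[conic step]\label{lem:cone}
Procedure ${\tt CS}$ is well defined, and
\begin{equation}\label{U}
U_t\hat u_{t-1}=0,\qquad U_tQ_{t-1}^{-1}U_t^\top=I_n,\qquad U_t^\top U_t\preceq Q_{t-1}.
\end{equation}
For all $x\in X$,
\begin{equation}\label{cone}
\sum_{t=1}^J\la\nabla\phi_t(u_t),u_t-x\ra\le\sum_{t=1}^JY_t\la z_t,U_t\hat x\ra+\|\hat x\|_{Q_J}\Big(2\sum_{t=1}^JY_t^2\|z_t\|_2^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $Q_{t-1}\succ0$. Then $\Sigma_t\succ0$, and the two identities in \eqref{U} follow from the definitions. The second says that $U_tQ_{t-1}^{-1/2}$ has orthonormal rows, which gives the inequality in \eqref{U}. Also
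\begin{equation}\label{small}
\|\kappa Y_t(z_tz_t^\top-I_n)\|\le\kappa n|Y_t|\omega_t\le\kappa nB\le c\le\tfrac12 .
\end{equation}
Hence $Q_t\succeq\frac12Q_{t-1}\succ0$.

The minimizer $u(\theta)$ is unique and $X$ is compact, so $u(\theta)$ is continuous in $\theta\ge0$. The function $\zeta(\theta)=\la\theta Q_t\hat u(\theta)-\pi_t,\hat u(\theta)\ra$ is therefore continuous, and it tends to $+\infty$. So $\theta_t$ exists, $\zeta(\theta_t)\ge0$ and $\theta_t\zeta(\theta_t)=0$. The optimality condition for $u_t$ gives
\[
\la\nabla\phi_t(u_t),u_t-x\ra\le\la Q_tw_t-\pi_t,\hat x\ra-\zeta(\theta_t)\le\la Q_tw_t-Q_{t-1}w_{t-1},\hat x\ra+Y_t\la z_t,U_t\hat x\ra .
\]
On summation, the first terms on the right telescope to $\la Q_Jw_J,\hat x\ra\le\|\hat x\|_{Q_J}\|w_J\|_{Q_J}$.

It remains to bound $\|w_J\|_{Q_J}$. The equality $\theta_t\zeta(\theta_t)=0$ reads $\|w_t\|_{Q_t}^2=\la\pi_t,w_t\ra$, so $\|w_t\|_{Q_t}\le\|\pi_t\|_{Q_t^{-1}}$. Since $U_tw_{t-1}=0$, we have $Q_tw_{t-1}=Q_{t-1}w_{t-1}$, and the cross term in $\|\pi_t\|^2_{Q_t^{-1}}$ vanishes. Thus
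\[
\|w_t\|_{Q_t}^2\le\|w_{t-1}\|_{Q_{t-1}}^2+Y_t^2\|U_t^\top z_t\|_{Q_t^{-1}}^2\le\|w_{t-1}\|_{Q_{t-1}}^2+2Y_t^2\|z_t\|_2^2 .\qedhere
\]
\end{proof}

Call step $t$ \emph{active} if $Q_{t-1}\succeq\frac14I_{n+1}$. On an active step $\Sigma_t\preceq8I_n$, because $\|E_t\|^2\le2$. With $h$ from Lemma~\ref{lem:ext}, define on active steps
\[
h_t(z)=\frac1rh\big(u_{t-1}+r\Sigma_t^{1/2}z\big),
\]
and put $h_t=0$ on the other steps. The function $h_t$ is convex and $3G$-Lipschitz. Let $F_t(y)=\EE_zh_t(y+z)$ and $H_t=\nabla^2F_t(0)\succeq0$.

A \emph{test function} $\psi(z)$ is one of
\[
\la z,v\ra,\qquad \la z,v\ra^2-\|v\|_2^2,\qquad \frac{\|z\|_2^2-n}n,\qquad\text{where }\|v\|_2\le1 .
\]
Put $\overline Y_t(\psi)=\EE_z[h_t(z)\psi(z)]$. In the three cases this equals $\la\nabla F_t(0),v\ra$, $\la H_tv,v\ra$ and $\frac1n\tr H_t$.

Every test function satisfies $\EE\psi=0$ and $\EE e^{|\psi|/3}\le C$; in the third case use Jensen's inequality. Each moment of $\omega=1+\|z\|_2^2/n$ is bounded uniformly in $n$. By H\"older's inequality,
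\begin{equation}\label{moments}
\EE\big[\omega^4(1+|\psi|)^4e^{|\psi|/4}\big]\le C .
\end{equation}

\begin{lemma}[bias and concentration]\label{lem:est}
Let $\psi_t$ be predictable test functions. Then
\begin{equation}\label{bias}
\big|\EE_{t-1}[Y_t\psi_t(z_t)]-\overline Y_t(\psi_t)\big|\le C\delta .
\end{equation}
For every $s\ge0$, with probability at least $1-e^{-s}/6$, both of the following hold:
\begin{align}
\max_{t\le J}\Big|\sum_{i\le t}\big(Y_i\psi_i(z_i)-\overline Y_i(\psi_i)\big)\Big|&\le C(d+s)B,\label{dev}\\
\sum_{t\le J}Y_t^2\omega_t^2\big(1+|\psi_t(z_t)|\big)&\le C(d+s)B^2 .\label{sq}
\end{align}
\end{lemma}

\begin{proof}
On inactive steps all terms vanish, so consider an active step. We drop the index $t$ from $\psi,\omega,z,Y$.

For fixed $\xi$, the map $z\mapsto f(\Pi(u_{t-1}+r\Sigma_t^{1/2}z),\xi)/r$ is $3M(\xi)$-Lipschitz. The corresponding map for $G\dist(\cdot,S)$ is $3G$-Lipschitz. Let $\sigma(z)\ge0$ be any predictable weight. Apply the fourth moment bound and Cauchy--Schwarz in $(z,z')$, and then average over $\xi$ and $b_t$. This gives
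\begin{equation}\label{second}
\EE_{t-1}[\widehat Y^2\sigma(z)]\le C\Big(\frac{M^2}q+\frac{\Delta^2}{qr^2}+G^2\Big)(\EE_z\sigma^2)^{1/2}\le CG^2(\EE_z\sigma^2)^{1/2},
\end{equation}
where we used $\Delta\le rM$.

Now consider the bias. The exact values at $y_t'$ contribute nothing to $\EE_{t-1}[\widehat Y\psi]$, since $\EE_z\psi=0$. There are three sources of error.
\begin{itemize}
\item The adversarial errors contribute at most $2\Delta\EE_z|\psi|/r\le C\delta$.
\item We have $\dist(y_t,S)\le3r\|z\|_2$. By Lemma~\ref{lem:ext}, replacing $f(\Pi y_t)+G\dist(y_t,S)$ with $h(y_t)$ costs at most $3(M^2/G)\EE_z[\|z\|_2|\psi|]\le C\delta$.
\item Truncation costs at most $\EE_{t-1}[\widehat Y^2\omega|\psi|]/B\le CG^2/B=C\delta$, by \eqref{second} and \eqref{moments}.
\end{itemize}
This proves \eqref{bias}.

Let $\eta=\pm Y\psi/(8B)$, so that $|\eta|\le|\psi|/8$. We use $e^\eta\le1+\eta+\eta^2e^{|\eta|}$ and $G^2/B^2=\delta/B=d/J$. Together with \eqref{moments}, \eqref{bias} and \eqref{second}, these give
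\[
\EE_{t-1}e^\eta\le\exp\big(\pm\overline Y_t(\psi)/(8B)+Cd/J\big).
\]
Next let $\eta=Y^2\omega^2(1+|\psi|)/(8B^2)$, so that $0\le\eta\le(1+|\psi|)/8$. From $e^\eta\le1+\eta e^\eta$, \eqref{moments} and \eqref{second} we get $\EE_{t-1}e^\eta\le e^{Cd/J}$. Three applications of Ville's inequality at level $s+\ln18$ prove \eqref{dev} and \eqref{sq}.
\end{proof}

\begin{lemma}[stability of the metric]\label{lem:metric}
We have $\EE\tr Q_t\le CJ$ for all $t\le J$. With probability at least $1-e^{-4\ell}/2$, all steps are active and $\|Q_J\|\le e^{C\ell}$.
\end{lemma}

\begin{proof}
In mode (b), $Q_t=I_{n+1}$ and there is nothing to prove. Consider mode (a). Applying \eqref{bias} to the normalized columns of $U_t$ gives
\[
\EE_{t-1}\tr Q_t\le\tr Q_{t-1}+\kappa\tr(U_t^\top H_tU_t)+C\kappa\delta\|U_t\|_F^2 .
\]
By \eqref{U}, $\|U_t\|_F^2\le\tr Q_{t-1}$. On an active step, $H_t=\EE_z[z\nabla h_t(z)^\top]$ and $U_t^\top\nabla h_t(z)=E_t^\top\nabla h(u_{t-1}+r\Sigma_t^{1/2}z)$. The last vector has norm at most $\sqrt2G$. Hence
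\[
\kappa\tr(U_t^\top H_tU_t)\le\sqrt2\,\kappa G\|U_t\|_F\le\frac{\tr Q_{t-1}}J+J\kappa^2G^2 .
\]
By \eqref{params}, $\kappa\delta\le1/J$ and $J\kappa^2G^2=d\kappa^2B^2\le1$. So $\EE\tr Q_t\le(1+C/J)\EE\tr Q_{t-1}+1$. Since $\tr Q_0=n+1\le J$, the first claim follows.

By Markov's inequality there is a deterministic $\Gamma\in[1,e^{C\ell}]$ such that $\|Q_J\|\le\Gamma$ with probability at least $1-e^{-4\ell}/4$. Fix a $1/(4\sqrt\Gamma)$-net $\mathcal A$ of the unit sphere of $\R^{n+1}$ with $\ln|\mathcal A|\le Cd\ell$.

For $p\in\mathcal A$, let $\psi_t$ be the test function of the second kind with $v=U_tp/\|p\|_{Q_{t-1}}$. Then
\[
\|p\|_{Q_t}^2=\|p\|_{Q_{t-1}}^2\big(1+\kappa Y_t\psi_t(z_t)\big),\qquad |\psi_t(z_t)|\le n\omega_t,\qquad \overline Y_t(\psi_t)\ge0 .
\]
Apply Lemma~\ref{lem:est} with $s=4\ell+\ln|\mathcal A|$, and take a union bound over $\mathcal A$. With probability at least $1-e^{-4\ell}/6$, for all $p\in\mathcal A$,
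\[
\ln\|p\|_{Q_J}^2\ge\kappa\sum_tY_t\psi_t(z_t)-\kappa^2n\sum_tY_t^2\omega_t|\psi_t(z_t)|\ge-C\kappa d\ell B-C\kappa^2nd\ell B^2\ge-Cc .
\]
For small $c$ this gives $\|p\|_{Q_J}\ge3/4$ on $\mathcal A$. If also $\|Q_J\|\le\Gamma$, then $\|p\|_{Q_J}\ge1/2$ on the whole sphere, that is, $Q_J\succeq\frac14I_{n+1}$. From the first inactive step on, the matrix $Q_t$ never changes. So no step was inactive.
\end{proof}

\section{Proofs for Section~\ref{sec:cvx}}

\subsection{Proof of Lemma~\ref{lem:ext}}

The function $f$ is convex and $M$-Lipschitz on $S$, with $M\le G$. Hence the infimal convolution $h$ is convex and $G$-Lipschitz and agrees with $f$ on $S$. The choice $x=\Pi y$ gives the first inequality.

Put $a=\dist(y,S)$. For $x\in S$, put $b=\|x-\Pi y\|_2$. Then $\|y-x\|_2^2\ge a^2+b^2$, and Cauchy--Schwarz gives
\[
f(x)+G\|y-x\|_2\ge f(\Pi y)-Mb+G\sqrt{a^2+b^2}\ge f(\Pi y)+a\sqrt{G^2-M^2}.
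\]
Finally, $\sqrt{G^2-M^2}\ge G-M^2/G$. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

By mollifying and passing to the limit, we may assume that $\varphi$ is smooth with a bounded Hessian. Put $\tau=\Lambda e^{-\ell}$. Fix a unit vector $p$ and let $\sigma(x)=\la\nabla^2F(x)p,p\ra+\tau$.

By the Gaussian identities, $\tau\le\sigma\le\Lambda+\tau$. So the oscillation of $\ln\sigma$ is at most $\ln(1+e^\ell)\le2\ell$. The function $\sigma$ is a Gaussian convolution of a positive function, so $\ln\sigma(x)+\|x\|_2^2/2$ is convex. Thus
\[
\ln\sigma(x+w)\ge\ln\sigma(x)+\la\nabla\ln\sigma(x),w\ra-\|w\|_2^2/2 .
\]
The choice $w=\nabla\ln\sigma(x)$ yields $\|\nabla\ln\sigma\|_2\le2\sqrt\ell$. On the segment $[0,\lambda y]$, the ratio $\sigma/\sigma(0)$ therefore lies in $[e^{-2/3},e^{2/3}]\subset[1/2,2]$. Since $p$ was arbitrary, on this segment
\begin{equation}\label{hess}
\tfrac12(H-\tau I_n)\preceq\nabla^2F\preceq2H+\tau I_n .
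\end{equation}

Using convexity twice,
\[
(1-\lambda)\varphi(z)+\lambda\varphi(y)\ge\varphi(z+\lambda y-\lambda z)\ge\varphi(z+\lambda y)-\lambda\la\nabla\varphi(z+\lambda y),z\ra .
\]
Take expectations and divide by $\lambda$. Then apply Taylor's formula and \eqref{hess}:
\begin{align*}
\varphi(y)&\ge F(0)+\frac{F(\lambda y)-F(0)}\lambda-\tr\nabla^2F(\lambda y)\\
&\ge F(0)+\la\nabla F(0),y\ra+\frac\lambda4\big(\la Hy,y\ra-\tau\|y\|_2^2\big)-2\tr H-n\tau .
\end{align*}
It remains to use $F(0)\ge\varphi(0)$ and $\lambda\|y\|_2\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:outer}}

For $t\in\mathcal I_k$ the function $\phi_t-\beta_k\nu$ is affine. Hence
\[
\la\nabla\phi_t(u),u-x\ra=\phi_t(u)-\phi_t(x)+\beta_kV(u,x).
\]
By Jensen's inequality, $V_{k-1}(u)\ge\frac12\|u-x_{k-1}\|^2$. Let $\Reg_k$ be the part of $\Reg(x)$ with $t\in\mathcal I_k$. Another use of Jensen's inequality gives
\[
\frac{\Reg_k}{T_k}\ge f(x_k)-f(x)+\la\nabla g(\underline x_k),x_k-x\ra+\beta_k\Big[\frac12\|x_k-x_{k-1}\|^2-V_{k-1}(x)+V_k(x)\Big].
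\]
We have $\overline x_k-\underline x_k=\gamma_k(x_k-x_{k-1})$. Smoothness of $g$ and convexity of $f$ and $g$ yield
\[
\Psi_0(\overline x_k)\le(1-\gamma_k)\Psi_0(\overline x_{k-1})+\gamma_k\Big[f(x_k)+g(x)+\la\nabla g(\underline x_k),x_k-x\ra+\frac{L\gamma_k}2\|x_k-x_{k-1}\|^2\Big].
\]
Combine these inequalities using $L\gamma_k\le\beta_k$, and multiply by $A_k=k(k+1)/2$:
\[
A_k\big(\Psi_0(\overline x_k)-\Psi_0(x)\big)\le A_{k-1}\big(\Psi_0(\overline x_{k-1})-\Psi_0(x)\big)+\frac{\Reg_k}{T_1}+2L\big(V_{k-1}(x)-V_k(x)\big).
\]
Sum over $k$ and divide by $A_N=J/T_1$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}

We first prove the tail bound
\begin{equation}\label{tail}
\PP\{\Reg(x)>C(d+s)B\}\le e^{-s}\qquad(0\le s\le4\ell).
\end{equation}
Put
\[
v_t=U_t\hat x,\qquad a_t=\|\hat x\|_{Q_t},\qquad \bar a_t=\max_{0\le i\le t}a_i,\qquad \bar a=\bar a_J .
\]
Then $1\le a_0\le\sqrt2$ and $\Sigma_t^{1/2}v_t=x-u_{t-1}$. By \eqref{U}, $\|v_t\|_2\le a_{t-1}$. So the following are predictable test functions:
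\[
\psi_t^{(1)}=\frac{\la z,v_t\ra}{\bar a_{t-1}},\qquad \psi_t^{(2)}=\frac{\la z,v_t\ra^2-\|v_t\|_2^2}{a_{t-1}\bar a_{t-1}},\qquad \psi^{(3)}=\frac{\|z\|_2^2-n}n .
\]
Work on the event where Lemma~\ref{lem:est} holds for these three sequences and the conclusion of Lemma~\ref{lem:metric} holds. Its probability is at least $1-e^{-s}$. Choose $R=C(d+s)B\ge dB$ so that the right sides of \eqref{dev} and \eqref{sq} are at most $R$ and $RB$.

\paragraph{Step 1: the linear terms.}
By \eqref{dev} for $\psi^{(1)}$ and \eqref{abel},
\[
\sum_tY_t\la z_t,v_t\ra\le\sum_t\la\nabla F_t(0),v_t\ra+2R\bar a .
\]
By \eqref{sq}, $\sum_tY_t^2\|z_t\|_2^2\le nRB\le R^2$. Also $f(u_J)-f(u_0)\le M\le R$. Substituting into \eqref{cone} gives
\begin{equation}\label{step1}
\Reg(x)\le\sum_{t=1}^J\mathcal E_t+5R\bar a,\qquad\text{where }\ \mathcal E_t=f(u_{t-1})-f(x)+\la\nabla F_t(0),v_t\ra .
\end{equation}

\paragraph{Step 2: mode (b).}
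Here $\bar a\le\sqrt2$ and $\Sigma_t\preceq2I_n$. By Jensen's inequality and convexity of $F_t$,
\[
f(u_{t-1})+\la\nabla F_t(0),v_t\ra\le rF_t(v_t/r)=\EE_zh(x+r\Sigma_t^{1/2}z).
\]
Lemma~\ref{lem:ext} and the assumption on $S$ now give
\[
\mathcal E_t\le Mr\sqrt{2n}+G\,\EE\big(\sqrt2\,r\|z\|_2-\e/M\big)_+ .
\]
For small $c$ we have $\e/(\sqrt2\,rM)\ge\sqrt n+\sqrt{2\ell}$. By Gaussian concentration, the last term is then at most $Gre^{-\ell}\le G/J\le\delta$. Hence $\sum_t\mathcal E_t\le CJ\delta=CdB$, which proves \eqref{tail} in mode (b). Steps 3 to 5 concern mode (a).

\paragraph{Step 3: curvature.}
Apply Lemma~\ref{lem:curv} to $h_t$ with $y=v_t/r$ and $\lambda=r/(3\sqrt\ell\,a_{t-1})$. Here $\lambda\le1$, because $a_{t-1}\ge1/2$ on active steps. We have $rh_t(0)=f(u_{t-1})$ and $rh_t(y)=f(x)$, so
\[
\mathcal E_t\le-\frac{\la H_tv_t,v_t\ra}{12\sqrt\ell\,a_{t-1}}+2r\tr H_t+3Ge^{-\ell}(rn+a_{t-1}).
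\]
Let $K=\sum_t\la H_tv_t,v_t\ra/a_{t-1}$, a sum of nonnegative terms. Since $Je^{-\ell}\le1$, $rn\le1$ and $G\le R$, inequality \eqref{step1} becomes
\begin{equation}\label{step3}
\Reg(x)\le11R\bar a-\frac K{12\sqrt\ell}+2r\sum_t\tr H_t .
\end{equation}

\paragraph{Step 4: the curvature term pays for the growth of $\bar a$.}
Since $d+s\le5d\ell$, for small $c$ we have
\begin{equation}\label{kR}
\kappa R\le\frac{Cc}{\sqrt\ell}\le\frac1{132\sqrt\ell}.
\end{equation}
By concavity of the square root,
\[
a_t-a_{t-1}\le\frac{a_t^2-a_{t-1}^2}{2a_{t-1}}=\frac\kappa2\,\bar a_{t-1}Y_t\psi_t^{(2)}(z_t).
\]
Note that $\bar a_{t-1}\overline Y_t(\psi_t^{(2)})$ is the $t$-th term of $K$. Summing, and using \eqref{dev} for $\psi^{(2)}$ with \eqref{abel}, we obtain $a_t\le a_0+\kappa K/2+\kappa R\bar a$ for every $t$. Hence $\bar a\le3+\kappa K$. By \eqref{kR},
\[
11R\bar a-\frac K{12\sqrt\ell}\le33R .
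\]

\paragraph{Step 5: the trace term.}
By \eqref{U}, $\det Q_t/\det Q_{t-1}=\det\big(I_n+\kappa Y_t(z_tz_t^\top-I_n)\big)$. Also $\|z_tz_t^\top-I_n\|_F\le n\omega_t$. Using \eqref{small}, and then \eqref{dev} and \eqref{sq} for $\psi^{(3)}$,
\[
\ln\det Q_J\ge\kappa n\sum_tY_t\psi^{(3)}(z_t)-\kappa^2n^2\sum_tY_t^2\omega_t^2\ge\kappa\sum_t\tr H_t-\kappa nR-\kappa^2n^2RB .
\]
The left side is at most $Cn\ell$ by Lemma~\ref{lem:metric}. Each of the last two terms is at most $n$ in absolute value, by \eqref{small} and \eqref{kR}. Therefore
\[
r\sum_t\tr H_t\le\frac{Crn\ell}\kappa=CdB .
\]
With \eqref{step3} and Step 4, this proves \eqref{tail} in mode (a).

\paragraph{Step 6: conclusion.}
Taking $s=\ln(1/\alpha)\le\min\{d,\ell\}$ in \eqref{tail} gives the probability bound, since $dB=J\delta$.

For the expectation, note that $|Y_t|\|z_t\|_2\le\sqrt nB$ always. So \eqref{cone} gives $\Reg(x)\le5J\sqrt nB\bar a$ on every outcome. By Lemma~\ref{lem:metric},
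\[
\EE\bar a^2\le2\sum_{t=0}^J\EE\tr Q_t\le CJ^2 .
\]
The event in \eqref{tail} with $s=4\ell$ has probability at most $J^{-4}$. By Cauchy--Schwarz, it contributes at most $C\sqrt nB$ to $\EE\Reg(x)$. Integrating \eqref{tail} over $0\le s\le4\ell$ bounds the remaining contribution by $CdB$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In the normalized coordinates, each hypothesis on $\Delta$ implies $\Delta\le r\min\{\delta,M\}$. By Lemma~\ref{lem:outer} and the choice of $N$,
\[
\Psi_0(\overline x_N)-\Psi_0(x^*)\le\frac\e2+\frac{\Reg(x^*)}J .
\]
By Lemma~\ref{lem:inner}, the last term is at most $Cc\e$, both in expectation and with probability at least $1-\alpha$. Choose $c$ so small that $Cc\le1/2$. Each outer iteration uses one gradient. The number of two-point calls is $\sum_tb_t$, whose mean $qJ$ is given in \eqref{params}. \qed

\section{Proof of Theorem~\ref{thm:str}}

Optimality of $x^*$ gives $f(x)-f(x^*)+\la\nabla g(x^*),x-x^*\ra\ge0$ on $X$. Hence $\Psi_0(x)-\Psi_0(x^*)\ge\mu V(x,x^*)$. The set $X_i$ is compact and convex, and it contains $x^*$ whenever $x^{(i-1)}$ is an $\e_{i-1}$-solution.

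We check the noise condition in phase $i$. Put $j=I-i$, and mark the parameters of phase $i$ by the index $i$. Since $\e\le C_1^2M^2/\mu$,
\[
\min\{\e_i,MD_i\}\ge2^{j/2}\e .
\]
The value of $N$ is the same in all phases, $D_i/\e_i\le D_I/\e_I$, and $d_i\le(1+j)d_I$. Minimality of $T_1$ therefore gives $J_i\le(2+j)J_I$, and so $\ell_i\le C(1+j)\ell_I$. The ratio $(1+j)^{5/2}/2^{j/2}$ is bounded. For small $c'$, the hypothesis of Theorem~\ref{thm:main} for mode (a) thus holds in every phase.

We have $\e_0\ge\rho_0$ and $\sum_i\alpha_i\le\alpha$. By induction, with probability at least $1-\alpha$, each $x^{(i)}$ is an $\e_i$-solution. Each phase uses $\lceil4\sqrt{L/\mu}\rceil$ gradients. The expected number of two-point calls is at most
\[
\sum_{j\ge0}\Big(n+3+j+\ln\frac1\alpha\Big)\frac{4C_1^2M^2}{c^2\mu\,2^j\e}=O\Big(\Big(n+\ln\frac1\alpha\Big)\frac{C_1^2M^2}{\mu\e}\Big).\qquad\qed
\]

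\end{document}
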